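\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Fl}{\mathfrak F}

\title{\bf The Optimal Validation Sampling Error for Bilevel Mesh-Free PDE Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The design parameters of a mesh-free partial differential equation (PDE) solver can be selected by minimizing residuals at held-out validation points. Song, Zeng, Zhang and Zhang recently bounded the PDE error of such a bilevel method. With \(N\) validation points and \(n_\omega\) parameters, sampling contributes a term of order \((H/N)^{1/4}\) to their bound, where \(H=n_\omega\log N\). Known techniques give \((H/N)^{1/2}\), or \(N^{-s/d}\) for \(C^s\) residuals in dimension \(d\). We show that these two gains multiply, and that the PDE can supply a third. The reason is that the part of a residual missed by validation is supported on a set of measure \(O(H/N)\), and its mean height there is of the order of a spatial approximation error. This yields an end-to-end bound for the unchanged algorithm under the original hypotheses. For monotone semilinear elliptic equations on a cube with \(d\le3\), the interior sampling term in the \(L^2\) error becomes \(N^{-s/d}H/N\) for stratified points. For these equations we determine the minimax interior and boundary terms in every dimension \(d\ge2\), logarithms included. Independent uniform points lose exactly a factor \((\log N)^{s/d}\) in the interior term when \(n_\omega\) is bounded. We also give a finite-iteration bound that needs no Polyak--\L{}ojasiewicz condition.
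\end{abstract}

\section{Introduction}

Kernel collocation, random feature methods and physics-informed networks solve a PDE by making its residual small at finitely many points. Their accuracy is sensitive to lengthscales, feature scales and regularization weights. Song, Zeng, Zhang and Zhang~\cite{SZZZ} select these quantities by bilevel optimization on a validation set and bound the error of the resulting solution. One term of their bound reflects only the finite size of the validation set, and further iterations do not reduce it. This paper determines how large that term has to be.

\subsection{Problem Setting}

Let \(\Omega\subset\R^d\) be bounded, and let \(u\) solve \(\mathcal L[u]=f\) in \(\Omega\) and \(\mathcal B[u]=g\) on \(\partial\Omega\). As in~\cite{SZZZ}, the trial functions are
\(\widehat u(\cdot;\beta,\omega)=\sum_{j=1}^M\beta_j\psi_j(\cdot;\omega)\), with \(\omega\) in a compact set \(\W\subset\R^{n_\omega}\). The lower level supplies a branch \(\beta^\star(\omega)\) of stationary points of a least-squares training objective \(\mathcal E(\cdot,\omega)\). Both \(\W\) and \(\beta^\star\) are fixed before validation. Write
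\[
u_\omega:=\widehat u(\cdot;\beta^\star(\omega),\omega),\qquad
r(\omega)=(r_I(\omega),r_B(\omega)):=(\mathcal L[u_\omega]-f,\ \mathcal B[u_\omega]-g).
\]
We assume throughout that \(r:\W\to C(\overline\Omega)\times C(\partial\Omega)\) is continuous.

The index \(b\in\{I,B\}\) distinguishes the interior and boundary blocks. Block \(b\) has a probability measure \(\nu_b\), validation points \(X^b_1,\dots,X^b_{N_b}\), and dimension \(d_I=d\) or \(d_B=d-1\). Set \(\|r\|_{Y_0}^2:=\sum_b\|r_b\|_{L^2(\nu_b)}^2\) and
\[
\Phi(\omega):=\frac12\sum_b\frac1{N_b}\sum_{i=1}^{N_b}r_b(\omega)(X_i^b)^2,\qquad
\Phi_\star:=\min_{\W}\Phi,\qquad R_\star:=\min_{\omega\in\W}\|r(\omega)\|_{Y_0}^2 .
\]
The upper level minimizes \(\Phi\), and the PDE error is measured in a normed space \(X\).

The main result of~\cite[Theorem~4.9]{SZZZ} assumes a Polyak--\L{}ojasiewicz (PL) inequality for \(\Phi\), together with stability conditions that give
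\begin{equation}\label{eq:stab}
\|u_\omega-u\|_X\le C_S\|r(\omega)\|_{Y_0},\qquad\omega\in\W .
\end{equation}
It states that, with high probability, the output after \(K\) steps satisfies
\begin{equation}\label{eq:old}
\|\widehat u(\cdot;\widehat\beta^K,\omega^K)-u\|_X
\le C_S\bigl[R_\star+2\delta_{\rm samp}^2+2\overline\Delta_K\bigr]^{1/2}+\frac{L_\Psi}{m}\varepsilon_\beta .
\end{equation}
Here \(\overline\Delta_K\) and the last term are optimization errors, recalled in Sections~\ref{sec:alg} and~\ref{sec:final}. For a Lipschitz branch, \(N_I=N_B=N\) and a fixed confidence level, their estimate of \(\delta_{\rm samp}\) has order \((H/N)^{1/4}\) with \(H=n_\omega\log N\).

\subsection{Related Work and Motivations}

Two established approaches improve on this order. The first uses the small entropy of the residual family. Localized concentration gives fast rates for physics-informed losses~\cite{Lu}. The closest statement for collocation least squares is that of Sun and Wang~\cite[Proposition~4.1]{SunWang}. It yields a sampling term \((H/N)^{1/2}\), with a constant factor in front of \(R_\star\), and makes no use of spatial regularity.

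The second approach uses spatial regularity alone. Sampling inequalities~\cite{NWW} underlie the convergence theory of kernel collocation~\cite{Schaback}. They give \(N^{-s/d}\) for \(C^s\) residuals, and random points attain this order in \(L^2\)~\cite{KS}. They do not benefit from a small number of parameters. A direct combination of the two approaches, through an interpolation inequality, gives \((H/N)^{1/2+s/d}\). This is worse than \(N^{-s/d}\) when \(H\) is large.

Other results need additional structure. A relative norm equivalence holds on linear spaces~\cite{CDL} and on nonlinear classes~\cite{EST} when the ratio of the uniform norm to the \(L^2\) norm is controlled. Under PL conditions there are dimension-free risk bounds~\cite{CP,LeiYing,NN}, which deteriorate with the PL constant. They are not comparable with ours, since our sampling term, like that of~\cite{SZZZ}, involves no property of the landscape of \(\Phi\).

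Two questions therefore remain. Can entropy and regularity both be used at full strength? And is anything lost by first estimating the \(L^2\) residual and only then applying~\eqref{eq:stab}?

\subsection{Our Approach and Contributions}

We answer both questions affirmatively by describing the part of the residual that validation misses.
\begin{enumerate}
\item Theorem~\ref{thm:split} splits every residual into a part controlled by the validation objective and a remainder. Entropy bounds the measure of the support of the remainder, and spatial regularity bounds its height.
\item Theorems~\ref{thm:terminal} and~\ref{thm:main} replace \(\delta_{\rm samp}\) by the PDE response to this remainder. They need no hypothesis beyond those of~\eqref{eq:old}. The price is a factor \(1+\eta\) inside the bracket, with \(\eta>0\) arbitrary, and \(R_\star\) is replaced by \(2\Phi_\star\), whose mean is at most \(R_\star\). The PL condition becomes optional.
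\item We compute the response for monotone semilinear elliptic equations and for the viscous Burgers equation. For the Kansa example analyzed in~\cite{SZZZ}, the sampling term drops from \((\log N/N)^{1/4}\) to \((\log N)^{3/2}/N\), even when \(f\) is only continuous.
\item Theorem~\ref{thm:minimax} shows that the elliptic rates are optimal up to constants, among all nonadaptive validation designs and all selection rules based on validation residuals.
\end{enumerate}
For the interior term of the elliptic \(L^2\) error with \(d\in\{2,3\}\), the comparison is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Argument & Sampling term\\
\hline
Hoeffding inequality and covering~\cite{SZZZ} & \((H/N)^{1/4}\)\\
Relative Bernstein inequality~\cite{SunWang} & \((H/N)^{1/2}\)\\
Sampling inequalities~\cite{NWW,KS} & \(N^{-s/d}\)\\
This paper, independent uniform points & \((\log N/N)^{s/d}\,H/N\)\\
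This paper, stratified points (optimal) & \(N^{-s/d}\,H/N\)\\
\hline
\end{tabular}
\end{center}

Several ingredients are classical. Subtracting an approximation before sampling goes back to Bakhvalov~\cite{Bakhvalov}; see~\cite{Heinrich} for randomized elliptic solvers. Here the subtraction occurs only in the proof, and the validation loss stays unweighted. Truncation for lower tail bounds is familiar from the small-ball method~\cite{Mendelson}, and the scale \(H/N\) of an undetected set from Occam bounds~\cite{BEHW}. The gain in a weak solution norm is in the spirit of Aubin--Nitsche duality.

\subsection{Organization}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:sampling} proves the residual decomposition, and Section~\ref{sec:pde} turns it into PDE error bounds. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:conc} lists open questions.

\section{Algorithm}\label{sec:alg}

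\subsection{Inexact Hypergradient Iteration}

The method of~\cite{SZZZ} approximates \(\beta^\star(\omega^k)\) by damped Gauss--Newton steps, solves an adjoint system inexactly, and obtains a direction \(d^k\). It then sets
\begin{equation}\label{eq:update}
\omega^{k+1}=\omega^k-\alpha_kd^k,\qquad e^k:=d^k-\nabla\Phi(\omega^k).
\end{equation}
Our bounds depend on the directions only through \(\|e^k\|\), which is estimated in~\cite[Theorem~3.8]{SZZZ}.

At the final parameter \(\omega\), a last lower-level solve returns \(\widehat\beta\). We assume that
\begin{equation}\label{eq:fit}
\|\widehat\beta-\beta^\star(\omega)\|\le\frac{\varepsilon_\beta}{m},\qquad
L_\Psi:=\sup_{\omega\in\W,\ \|\beta\|=1}\|\widehat u(\cdot;\beta,\omega)\|_X<\infty .
\end{equation}
By~\cite[Proposition~3.6]{SZZZ}, the first inequality holds for \(\widehat\beta\) near \(\beta^\star(\omega)\) if \(\|\nabla_\beta\mathcal E(\widehat\beta,\omega)\|\le\varepsilon_\beta\) and the lower-level Hessian is locally Lipschitz, with smallest singular value \(2m>0\) at \(\beta^\star(\omega)\).

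\subsection{Validation Designs}

For the upper bounds, the points of block \(b\) are independent and the average of their laws is \(\nu_b\). This covers the independent and identically distributed (i.i.d.) points of~\cite{SZZZ}.

When \(\Omega=(0,1)^d\), we take \(d\ge2\) and uniform measures \(\nu_b\). We then also consider \emph{stratified} points~\cite{Haber}: the cube, or each of its faces, is divided into \(q^{d_b}\) equal cubes, and one uniform point is drawn in each. Thus \(N_I=q^d\) or \(N_B=2dq^{d-1}\), where \(q\) may depend on the block.

\section{Sampling Analysis for Validation Residuals}\label{sec:sampling}

In this section we fix one block and drop its index. Write \(Pv=\int v\,d\nu\), \(P_Nv=N^{-1}\sum_iv(X_i)\), \(\|v\|^2=Pv^2\) and \(\|v\|_N^2=P_Nv^2\). We use two standard inequalities for independent variables~\cite[Chapter~2]{BLM}. If \(v\le a\) with \(a\ge0\), then with probability at least \(1-e^{-t}\),
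\begin{equation}\label{eq:bern}
P_Nv-Pv\le\sqrt{2tPv^2/N}+at/(3N).
\end{equation}
If \(0\le v\le a\) with \(a>0\), and \(0<\delta<1\), then
\begin{equation}\label{eq:chern}
\mathbb P\{P_Nv<(1-\delta)Pv\}\le\exp\bigl(-\delta^2NPv/(2a)\bigr).
\end{equation}

Fix \(\eta\in(0,1]\) and a deterministic finite-dimensional subspace \(V\subset L^2(\nu)\) of bounded functions, with orthogonal projection \(\Pi\). Define the event
\[
\mathsf M:=\Bigl\{\bigl|\|p\|_N^2-\|p\|^2\bigr|\le\tfrac\eta4\|p\|^2\ \text{ for all }p\in V\Bigr\}.
\]
The space \(V\) is unrelated to the trial space and is never computed. The choice \(V=\{0\}\) is allowed, and then \(\mathsf M\) always holds.

\subsection{Relative Deviation of a Single Residual}

The following estimate has the form of a relative Bernstein inequality, with \(\|r-\Pi r\|_\infty\) in place of \(\|r\|_\infty\). The event \(\mathsf M\) does not depend on \(r\), so it will not enter a union bound.

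\begin{proposition}\label{prop:single}
Let \(r\) be a fixed bounded function with \(\|r-\Pi r\|_\infty\le E\), and let \(t>0\). On \(\mathsf M\), outside an event of probability at most \(3e^{-t}\),
\begin{equation}\label{eq:single}
\bigl|\|r\|_N^2-\|r\|^2\bigr|\le\frac\eta2\|r\|^2+\frac{103E^2t}{\eta N}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume \(\|r\|>0\). Put \(\sigma=t/N\), \(p=\Pi r\), \(w=r-p\) and \(v=2p+w\). Then \(r^2=p^2+wv\), and orthogonality gives \(\|p\|\le\|r\|\) and \(\|v\|\le2\|r\|\). By Markov's inequality, the set \(U=\{|v|>2\|r\|/\sqrt\sigma\}\) has \(\nu(U)\le\sigma\).

The function \(\xi=wv1_{U^c}\) satisfies \(|\xi|\le2E\|r\|/\sqrt\sigma\) and \(P\xi^2\le4E^2\|r\|^2\). Apply~\eqref{eq:bern} to \(\xi\), \(-\xi\) and \(1_U\). Outside an event of probability at most \(3e^{-t}\),
\[
|(P_N-P)\xi|\le\bigl(2\sqrt2+\tfrac23\bigr)E\sqrt\sigma\|r\|,\qquad P_N1_U\le3\sigma .
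\]
On \(U\) we use the Cauchy--Schwarz inequality. It gives \(|P(wv1_U)|\le2E\sqrt\sigma\|r\|\). On \(\mathsf M\) we have \(\|p\|_N^2\le\frac54\|r\|^2\), so also
\[
|P_N(wv1_U)|\le2E\|p\|_N\sqrt{3\sigma}+3E^2\sigma\le\sqrt{15}\,E\sqrt\sigma\|r\|+3E^2\sigma .
\]
Adding these estimates to the bound for \((P_N-P)p^2\) on \(\mathsf M\) yields
\[
|(P_N-P)r^2|\le\tfrac\eta4\|r\|^2+10E\sqrt\sigma\|r\|+3E^2\sigma .
\]
The middle term is at most \(\frac\eta4\|r\|^2+100E^2\sigma/\eta\), which proves~\eqref{eq:single}.
\end{proof}

\subsection{Uniform Decomposition of the Residual Class}

We now combine Proposition~\ref{prop:single} with a truncation that locates the missed part.

\begin{theorem}\label{thm:split}
Let \(\mathcal F\) be a class of bounded functions that contains a \(\varrho\)-net of cardinality \(\mathcal N\) in the uniform norm. For \(\zeta\in(0,1)\), set
\[
E:=\sup_{r\in\mathcal F}\|r-\Pi r\|_\infty,\qquad \theta:=\frac{8\log(4\mathcal N/\zeta)}{\eta^2N}.
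\]
On \(\mathsf M\), outside an event of probability at most \(\zeta\), every \(r\in\mathcal F\) can be written as \(r=r^\circ+z\) with
\begin{equation}\label{eq:split}
\|r^\circ\|\le\sqrt{1+\eta}\,\|r\|_N+3\varrho,\qquad
\nu(z\ne0)\le\theta,\qquad \|z\|\le6E\sqrt\theta .
\end{equation}
\end{theorem}

\begin{proof}
Put \(t=\log(4\mathcal N/\zeta)\) and \(\tau=6E\sqrt\theta\), and first let \(r\) belong to the net. Since \((1-\eta/2)^{-1}\le1+\eta\le2\) and \(206t/(\eta N)\le36\theta\), inequality~\eqref{eq:single} implies
\begin{equation}\label{eq:full}
\|r\|^2\le(1+\eta)\|r\|_N^2+\tau^2 .
\end{equation}

If \(\theta<1\), choose \(a\ge0\) with \(\nu(|r|>a)\le\theta\le\nu(|r|\ge a)\). Otherwise put \(a=0\). In both cases \(T=\{|r|>a\}\) has \(\nu(T)\le\theta\). When \(a>0\), the function \(v=\min(|r|,a)^2\) satisfies \(v\le a^2\) and \(Pv\ge a^2\theta\). By~\eqref{eq:chern} with \(\delta=\eta/2\), outside an event of probability at most \(e^{-\eta^2N\theta/8}=e^{-t}\),
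\begin{equation}\label{eq:trim}
\|r1_{T^c}\|^2\le Pv\le(1+\eta)P_Nv\le(1+\eta)\|r\|_N^2 .
\end{equation}
For \(a=0\) this is trivial. Thus, on \(\mathsf M\), both~\eqref{eq:full} and~\eqref{eq:trim} hold on the whole net outside an event of probability at most \(4\mathcal Ne^{-t}=\zeta\).

If \(\|r1_T\|\le\tau\), take \(z=r1_T\). Then~\eqref{eq:trim} gives \(\|r-z\|^2\le(1+\eta)\|r\|_N^2\). Otherwise take \(z=\tau\,r1_T/\|r1_T\|\). Then~\eqref{eq:full} gives
\[
\|r-z\|^2=\|r1_{T^c}\|^2+(\|r1_T\|-\tau)^2\le\|r\|^2-\tau^2\le(1+\eta)\|r\|_N^2 .
\]
In both cases \(z\) vanishes outside \(T\) and \(\|z\|\le\tau\).

For general \(r\in\mathcal F\), use the function \(z\) of a net element within distance \(\varrho\). Then \(\|r-z\|\le\sqrt{1+\eta}\,(\|r\|_N+\varrho)+\varrho\), which proves~\eqref{eq:split}.
\end{proof}

\subsection{Choice of the Auxiliary Space}

Theorem~\ref{thm:split} permits any space \(V\), including spectral and sparse-grid spaces. We work out the case of H\"older residuals on the cube. For \(s>0\), \(C^s\) denotes the functions whose derivatives of order \(\lceil s\rceil-1\) are H\"older continuous with exponent \(s-\lceil s\rceil+1\). On \(\partial\Omega\) the norm is taken face by face, and \(C^0\) carries the uniform norm.

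\begin{proposition}\label{prop:space}
Let \(\Omega=(0,1)^d\), \(s\ge0\) and \(\zeta\in(0,1)\). For block \(b\), put \(h=N^{-1/d_b}\) for stratified points and \(h=(\log(2N/\zeta)/N)^{1/d_b}\) for i.i.d.\ points. There is a space \(V\) with \(\mathbb P(\mathsf M)\ge1-\zeta\) and
\[
\|r-\Pi r\|_\infty\le C(d,s,\eta)\,h^s\|r\|_{C^s}\qquad(r\in C^s).
\]
\end{proposition}

\begin{proof}
For \(s=0\) take \(V=\{0\}\). For \(s>0\), partition the cube, or its faces, into boxes. Let \(V\) consist of the piecewise polynomials of degree less than \(\lceil s\rceil\) in each variable. By affine invariance, \(\Pi\) is bounded in the uniform norm by a constant depending only on \(d\) and \(s\). Taylor's theorem then gives the stated estimate, provided the boxes have diameter \(O(h)\). It remains to choose them.

For stratified points, group the \(q\) intervals of each edge into runs of between \(q_0\) and \(2q_0\) intervals. By equivalence of norms on polynomials, the oscillation of \(p^2\) on a stratum inside a box \(Q\) is at most \(C(d,s)q_0^{-1}\) times the mean of \(p^2\) over \(Q\). Each stratum has measure \(1/N\) and contains one point. Hence \(|(P_N-P)p^2|\le Cq_0^{-1}Pp^2\), and \(\mathsf M\) holds almost surely for \(q_0=\lceil4C/\eta\rceil\). If \(q<q_0\), then \(h\) is bounded below and \(V=\{0\}\) suffices.

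For i.i.d.\ points, let \(K_V=\sup_x\sum_jp_j(x)^2\) for an orthonormal basis \((p_j)\) of \(V\). The matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp}, applied as in~\cite{CDL}, gives
\[
\mathbb P(\mathsf M^c)\le2\dim V\,\exp\bigl(-\eta^2N/(48K_V)\bigr).
\]
A uniform grid with \(l\) intervals per edge has \(\dim V\le K_V\le C_1(d,s)\,l^{d_b}\). Take the largest \(l\) with \(C_1l^{d_b}\le\eta^2N/(48\log(2N/\zeta))\). Then \(\mathbb P(\mathsf M^c)\le\zeta\) and \(1/l=O(h)\). If no such \(l\ge1\) exists, then \(h\) is bounded below and \(V=\{0\}\) again suffices.
\end{proof}

\section{From Validation Residuals to End-to-End PDE Error Bounds}\label{sec:pde}

We first convert Theorem~\ref{thm:split} into an error bound along the whole branch. We then evaluate this bound for two classes of nonlinear equations, and finally add the optimization errors.

\subsection{PDE Error Control Along the Response Branch}

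The following formulation of stability records how the solution responds to a residual of small support.

\begin{assumption}[Stability with small-set moduli]\label{ass:thin}
There are \(C_S>0\) and functions \(\phi_I,\phi_B:(0,\infty)\to(0,\infty)\) with the following property. If \(\omega\in\W\) and \(r(\omega)=r^\circ+z\), where \(\nu_b(z_b\ne0)\le\theta_b\) and \(\|z_b\|_{L^2(\nu_b)}\le a_b\sqrt{\theta_b}\) for both blocks, then
\[
\|u_\omega-u\|_X\le C_S\|r^\circ\|_{Y_0}+a_I\phi_I(\theta_I)+a_B\phi_B(\theta_B).
\]
\end{assumption}

This is no stronger than the hypothesis of~\cite{SZZZ}. Indeed, \eqref{eq:stab} and the triangle inequality imply it with the same \(C_S\) and \(\phi_b(\theta)=C_S\sqrt\theta\).

Fix \(\eta\in(0,1]\) and \(\zeta\in(0,1)\). For each block, choose \(\varrho_b>0\) and a space \(V_b\), with projection \(\Pi_b\), whose event \(\mathsf M_b\) has probability at least \(1-\zeta/8\). Let \(\mathcal N_b\) be the size of a smallest uniform \(\varrho_b\)-net contained in the compact set \(r_b(\W)\). Define
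\[
E_b:=\sup_{\omega\in\W}\|r_b(\omega)-\Pi_br_b(\omega)\|_\infty,\qquad
\theta_b:=\frac{8\log(32\mathcal N_b/\zeta)}{\eta^2N_b},
\]
and the \emph{sampling term}
\begin{equation}\label{eq:floor}
\Fl:=\sum_b\bigl(6E_b\,\phi_b(\theta_b)+3C_S\varrho_b\bigr).
\end{equation}

\begin{theorem}\label{thm:cert}
Under Assumption~\ref{ass:thin}, with probability at least \(1-\zeta/2\), the events \(\mathsf M_I,\mathsf M_B\) hold and
\begin{equation}\label{eq:cert}
\|u_\omega-u\|_X\le C_S\sqrt{2(1+\eta)\Phi(\omega)}+\Fl\qquad\text{for all }\omega\in\W .
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:split} to each block with \(\zeta/8\) in place of \(\zeta\). Together with the failure of \(\mathsf M_I\) or \(\mathsf M_B\), this excludes probability at most \(\zeta/2\). The triangle inequality in \(\R^2\) gives \(\|r^\circ\|_{Y_0}\le\sqrt{2(1+\eta)\Phi(\omega)}+3(\varrho_I+\varrho_B)\). Now use Assumption~\ref{ass:thin} with \(a_b=6E_b\).
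\end{proof}

Under~\eqref{eq:stab} alone, the leading part of \(\Fl\) is already the product of an approximation error \(E_b\) and a statistical factor \(\sqrt{\theta_b}\). The choice \(V_b=\{0\}\) recovers the order in~\cite[Proposition~4.1]{SunWang}. We next show that \(\phi_b(\theta)\) is often much smaller than \(\sqrt\theta\).

\subsection{Stability Verification for Nonlinear Elliptic and Burgers Equations}

Define
\[
\kappa_I(\rho):=\begin{cases}1,&d\le3,\\ \log(e+1/\rho),&d=4,\\ \rho^{4-d},&d\ge5,\end{cases}
\qquad
\kappa_B(\rho):=\begin{cases}\log(e+1/\rho),&d=2,\\ \rho^{2-d},&d\ge3,\end{cases}
\]
and \(\Lambda_b(\theta):=\theta\,\kappa_b(\theta^{1/d_b})^{1/2}\). For \(\theta\le\frac12\) this means
\[
\Lambda_I(\theta)\asymp\begin{cases}\theta,&d\le3,\\ \theta\sqrt{\log(1/\theta)},&d=4,\\ \theta^{1/2+2/d},&d\ge5,\end{cases}
\qquad
\Lambda_B(\theta)\asymp\begin{cases}\theta\sqrt{\log(1/\theta)},&d=2,\\ \theta^{d/(2d-2)},&d\ge3.\end{cases}
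\]
Each \(\Lambda_b\) is increasing. It satisfies \(\Lambda_b(\theta)\ge\theta\) for \(\theta\le1\), and \(\Lambda_b(\lambda\theta)\le\lambda\Lambda_b(\theta)\) for \(\lambda\ge1\).

The next proof uses the classical comparison argument for monotone nonlinearities; compare~\cite{BS}.

\begin{proposition}\label{prop:elliptic}
Let \(\Omega=(0,1)^d\), \(\mathcal L[v]=-\Delta v+F(v)\) and \(\mathcal B[v]=v|_{\partial\Omega}\), where \(F\) is continuous and nondecreasing. Suppose that \(u,u_\omega\in C(\overline\Omega)\), with Laplacians understood as distributions. Then Assumption~\ref{ass:thin} holds for \(X=L^2(\Omega)\), with \(C_S=C(d)\) and \(\phi_b=C(d)\Lambda_b\).
\end{proposition}

\begin{proof}
Let \(\Gamma\) be the fundamental solution of \(-\Delta\), normalized for \(d=2\) as \(\Gamma(x)=(2\pi)^{-1}\log(2/|x|)\). Thus \(\Gamma(x-y)>0\) for \(x,y\in\overline\Omega\). Define
\[
T_Iz(x)=\int\Gamma(x-y)|z(y)|\,d\nu_I(y),\qquad T_Bz(x)=\int|x-y|^{1-d}|z(y)|\,d\nu_B(y).
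\]
Put \(e=u_\omega-u\) and \(r=r(\omega)\). We first show that
\begin{equation}\label{eq:pointwise}
|e|\le T_Ir_I+C(d)\,T_Br_B\qquad\text{in }\Omega .
\end{equation}

For each closed face \(\Sigma\), extend the restriction of \(|r_B|\) to a continuous function on the hyperplane of \(\Sigma\), with values in \([0,\|r_B\|_\infty]\) and support within distance \(\delta\) of \(\Sigma\). Let \(w_\Sigma\) be its Poisson integral in the half-space containing \(\Omega\). The function \(w=T_Ir_I+\sum_\Sigma w_\Sigma\) is continuous and nonnegative on \(\overline\Omega\). It satisfies \(-\Delta w=|r_I|\) in \(\Omega\) and \(w\ge|e|\) on \(\partial\Omega\).

On the open set \(\{e>w\}\) we have \(F(u_\omega)\ge F(u)\), and hence \(-\Delta(e-w)\le0\). Since \(e-w\) vanishes on the boundary of this set, the maximum principle shows that the set is empty. The same argument applies to \(-e\). The half-space Poisson kernel is at most \(C|x-y|^{1-d}\), so letting \(\delta\downarrow0\) proves~\eqref{eq:pointwise}.

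Next, the integral \(\int_\Omega|x-y|^{-a}|x-y'|^{-a}dx\) is bounded by a constant times \(1\), \(\log(e+|y-y'|^{-1})\) or \(|y-y'|^{d-2a}\), according as \(2a<d\), \(2a=d\) or \(d<2a<2d\). Use this with \(a=d-2\) and \(a=d-1\), noting that \(\Gamma\) is locally square integrable for \(d=2\). If \(z\) vanishes outside a set \(Z\), we obtain
\begin{align*}
\|T_bz\|_{L^2(\Omega)}^2&\le C\iint\kappa_b(|y-y'|)\,|z(y)||z(y')|\,d\nu_b(y)\,d\nu_b(y')\\
&\le C\|z\|_{L^2(\nu_b)}^2\,\sup_y\int_Z\kappa_b(|y-y'|)\,d\nu_b(y').
\end{align*}
Suppose \(\nu_b(Z)\le\theta\), and split the last integral at \(|y-y'|=\theta^{1/d_b}\). The outer part is at most \(\theta\kappa_b(\theta^{1/d_b})\) by monotonicity. Balls of radius \(\rho\) have \(\nu_b\)-measure at most \(C\rho^{d_b}\), so summing over dyadic shells bounds the inner part by \(C\theta\kappa_b(\theta^{1/d_b})\). Therefore
\[
\|T_bz\|_{L^2(\Omega)}\le C\theta^{-1/2}\Lambda_b(\theta)\|z\|_{L^2(\nu_b)} .
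\]
Apply this to \(r_b^\circ\) with \(\theta=1\) and to \(z_b\) with \(\theta=\theta_b\), and use~\eqref{eq:pointwise}.
\end{proof}

Combining this with Proposition~\ref{prop:space} makes the sampling term explicit.

\begin{corollary}\label{cor:rate}
In the setting of Proposition~\ref{prop:elliptic}, suppose that \(\|r_b(\omega)\|_{C^s}\le A\) for all \(b\) and \(\omega\), where \(s\ge0\). Suppose also that \(\W\) lies in a ball of radius \(R_\omega\) and that \(r\) is \(L_\star\)-Lipschitz into the uniform norm. Put
\[
H_b:=n_\omega\log\bigl(1+2R_\omega L_\star N_b^{1+s}/A\bigr)+\log(32/\zeta).
\]
Let \(h_b=N_b^{-1/d_b}\) for stratified points and \(h_b=(\log(16N_b/\zeta)/N_b)^{1/d_b}\) for i.i.d.\ points. Then \(V_b\) and \(\varrho_b\) can be chosen so that
\begin{equation}\label{eq:rate}
\Fl\le C(d,s,\eta)\,A\sum_bh_b^s\,\Lambda_b(H_b/N_b).
\end{equation}
\end{corollary}

\begin{proof}
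Proposition~\ref{prop:space}, with \(\zeta/8\) in place of \(\zeta\), gives \(E_b\le CAh_b^s\). Take \(\varrho_b=AN_b^{-1-s}\). The volumetric bound \(\mathcal N_b\le(1+2R_\omega L_\star/\varrho_b)^{n_\omega}\) gives \(\theta_b\le8H_b/(\eta^2N_b)\). Finally, \(\varrho_b\le Ah_b^s\Lambda_b(H_b/N_b)\), because \(h_b\ge1/N_b\) and \(H_b\ge1\).
\end{proof}

The corollary covers the equation of Example~A in~\cite{SZZZ}, where \(F(v)=v^3\), \(d=2\) and \(n_\omega=1\). With \(s=0\), \(N_I=N_B=N\) and fixed \(\zeta\), it gives \(\Fl=O((\log N)^{3/2}/N)\). After a change of sign, it also covers the equations of their Examples~B and~E, where \(F(v)=100v-10\cos v\).

For the Burgers equation, the standard \(L^1\) energy argument gives linear moduli.

\begin{proposition}\label{prop:burgers}
Let \(\Omega=(0,T)\times(-1,1)\) and \(\mathcal L[v]=v_t+vv_x-\gamma v_{xx}\) with \(\gamma>0\). Prescribe the values of \(u\) on the initial and lateral boundary. Let \(\nu_B\) be uniform on that set and \(\nu_I\) uniform on \(\Omega\). If \(u,u_\omega\in C^2(\overline\Omega)\) and \(|u|,|u_\omega|\le M_0\), then Assumption~\ref{ass:thin} holds for \(X=L^1(\Omega)\), with \(C_S=C\) and \(\phi_b(\theta)=C\theta\). Here \(C=C(T,\gamma,M_0)\).
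\end{proposition}

\begin{proof}
With \(e=u_\omega-u\) and \(c=(u_\omega+u)/2\), we have \(e_t+(ce)_x-\gamma e_{xx}=r_I\). Put \(w=(e^2+\delta^2)^{1/2}\). Multiplication by \(e/w\) gives
\[
w_t+(cw)_x-\gamma w_{xx}\le|r_I|+\delta|c_x| .
\]
Define \(\rho\ge0\) by \(\rho(\pm1)=0\) and \(\rho'(x)=-\operatorname{sgn}(x)(\exp(M_0|x|/\gamma)-1)/M_0\). Then \(-\gamma\rho''-c\rho'\ge1\). Multiply the displayed inequality by \(\rho\), integrate by parts over \(\Omega\), and let \(\delta\downarrow0\). This gives
\[
\|e\|_{L^1(\Omega)}\le\int_\Omega\rho|r_I|+\int_{-1}^1\rho\,|e(0,x)|\,dx+\gamma|\rho'(1)|\int_0^T\bigl(|e(t,-1)|+|e(t,1)|\bigr)dt .
\]
The right side is at most \(C\sum_b\|r_b\|_{L^1(\nu_b)}\). By the Cauchy--Schwarz inequality, \(\|r_b\|_{L^1(\nu_b)}\le\|r_b^\circ\|_{L^2(\nu_b)}+a_b\theta_b\).
\end{proof}

\subsection{Bounds for the Terminal Solution and for Finitely Many Iterations}\label{sec:final}

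Since~\eqref{eq:cert} is uniform in \(\omega\), it applies to the output of any upper-level optimizer.

\begin{theorem}\label{thm:terminal}
Let Assumption~\ref{ass:thin} hold. Then \(\Ex[2\Phi_\star]\le R_\star\), and with probability at least \(1-\zeta\) both of the following statements hold. First,
\begin{equation}\label{eq:oracle}
2\Phi_\star\le\min\Bigl\{\frac{2R_\star}{\zeta},\ \Bigl(1+\frac\eta2\Bigr)R_\star+\frac{103\log(12/\zeta)}{\eta}\sum_b\frac{E_b^2}{N_b}\Bigr\}.
\end{equation}
Second, every \(\omega\in\W\) with \(\Phi(\omega)\le\Phi_\star+\varepsilon_{\rm out}\) and every \(\widehat\beta\) satisfying~\eqref{eq:fit} obey
\begin{equation}\label{eq:terminal}
\|\widehat u(\cdot;\widehat\beta,\omega)-u\|_X\le
C_S\bigl[(1+\eta)(2\Phi_\star+2\varepsilon_{\rm out})\bigr]^{1/2}+\Fl+\frac{L_\Psi}{m}\varepsilon_\beta .
\end{equation}
\end{theorem}

\begin{proof}
Let \(\omega^\circ\) be a deterministic parameter attaining \(R_\star\). Then \(\Phi_\star\le\Phi(\omega^\circ)\) and \(\Ex[2\Phi(\omega^\circ)]=R_\star\). By Markov's inequality, the first bound in~\eqref{eq:oracle} fails with probability at most \(\zeta/2\). Next apply Proposition~\ref{prop:single} to both components of \(r(\omega^\circ)\), with \(t=\log(12/\zeta)\). It shows that, on \(\mathsf M_I\cap\mathsf M_B\), the second bound holds outside an event of probability at most \(\zeta/2\). Both bounds are deterministic, so only the event for the smaller one is needed.

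Intersect that event with the event of Theorem~\ref{thm:cert}. Then~\eqref{eq:terminal} follows from~\eqref{eq:cert} and \(\|\widehat u(\cdot;\widehat\beta,\omega)-u_\omega\|_X\le L_\Psi\varepsilon_\beta/m\).
\end{proof}

We can now state the improved form of~\eqref{eq:old}. Write \(\Delta_k=\Phi(\omega^k)-\Phi_\star\) and, with \(\sup\emptyset=0\),
\[
\mathfrak m(t):=\sup\{\Phi(\omega)-\Phi_\star:\ \omega\in\W,\ \|\nabla\Phi(\omega)\|\le t\}.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:thin} hold, and let \(\omega^0,\dots,\omega^K\in\W\) be generated by~\eqref{eq:update}, with \(K\ge1\). Suppose that \(\nabla\Phi\) is \(L_\Phi\)-Lipschitz on each update segment, that \(0<\alpha_k\le1/L_\Phi\), and that \(\widehat\beta^K\) satisfies~\eqref{eq:fit} at \(\omega^K\). On the event of Theorem~\ref{thm:terminal},
\begin{equation}\label{eq:main}
\|\widehat u(\cdot;\widehat\beta^K,\omega^K)-u\|_X\le
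C_S\bigl[(1+\eta)(2\Phi_\star+2\overline\Delta_K)\bigr]^{1/2}+\Fl+\frac{L_\Psi}{m}\varepsilon_\beta ,
\end{equation}
where \(2\Phi_\star\) satisfies~\eqref{eq:oracle} and \(\overline\Delta_K\) is either of the following.
\begin{enumerate}
\item[(a)] If \(\frac12\|\nabla\Phi\|^2\ge\mu_\Phi(\Phi-\Phi_\star)\) on \(\W\) and \(0<\alpha_k\mu_\Phi<1\), then with \(Q_j=\prod_{i=j}^{K-1}(1-\alpha_i\mu_\Phi)\),
\[
\overline\Delta_K=Q_0\Delta_0+\frac12\sum_{j=0}^{K-1}\alpha_jQ_{j+1}\|e^j\|^2 .
\]
\item[(b)] With no further assumption, and with \(\bar e=\max_{k<K}\|e^k\|\),
\[
\overline\Delta_K=\mathfrak m(t_K)+\frac{\bar e^2}{2L_\Phi},\qquad
t_K:=\Bigl(\bar e^2+\frac{2\Delta_0}{\sum_{k<K}\alpha_k}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:terminal}, it suffices to show that \(\Delta_K\le\overline\Delta_K\). Smoothness and \(\alpha_kL_\Phi\le1\) give
\begin{equation}\label{eq:descent}
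\Delta_{k+1}\le\Delta_k-\alpha_k\langle\nabla\Phi(\omega^k),d^k\rangle+\frac{\alpha_k}2\|d^k\|^2
=\Delta_k-\frac{\alpha_k}2\bigl(\|\nabla\Phi(\omega^k)\|^2-\|e^k\|^2\bigr).
\end{equation}
In case (a), this yields \(\Delta_{k+1}\le(1-\alpha_k\mu_\Phi)\Delta_k+\frac12\alpha_k\|e^k\|^2\), and we iterate.

In case (b), summing~\eqref{eq:descent} and using \(\Delta_K\ge0\) shows that \(\|\nabla\Phi(\omega^k)\|\le t_K\) for some \(k<K\). Take the last such \(k\). Then \(\Delta_{k+1}\le\mathfrak m(t_K)+\bar e^2/(2L_\Phi)\). At every later step the gradient norm exceeds \(\bar e\), so the gap decreases.
\end{proof}

Case (a) is the recursion of~\cite{SZZZ}, with the same \(\overline\Delta_K\) as in~\eqref{eq:old}. Case (b) is an elementary descent argument, included because~\cite{SZZZ} asks for trajectory bounds without PL. If \(\nabla\Phi\) is continuous and every stationary point in \(\W\) is a minimizer, compactness gives \(\mathfrak m(t)\to0\) as \(t\to0\). Some such condition is necessary, since the exact iteration cannot leave a stationary point.

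\section{Optimality of the Sampling Term}\label{sec:lower}

Fix \(d\ge2\) and \(s>0\). Let \(\mathfrak P\) be the class of problems in Corollary~\ref{cor:rate} for which \(\W\) is the closed unit ball of \(\R^{n_\omega}\) and \(A=L_\star=1\).

A \emph{design} is any joint law of \(N_I\) interior and \(N_B\) boundary points, chosen independently of the problem. A \emph{selection rule} is a measurable, possibly randomized map that receives these points and the entire functions \(\omega\mapsto r_b(\omega)(X_i^b)\), and returns \(\widetilde\omega\in\W\). This includes the minimization of any weighted or robust validation loss. Constants in this section depend only on \(d\) and \(s\), and in upper bounds also on \(\eta\).

\subsection{Response to a Nonnegative Residual}

Let \(D'_I=[\frac14,\frac34]^d\) and \(D'_B=[\frac14,\frac34]^{d-1}\times\{0\}\). For a smooth function \(r\) supported in \(D'_b\), let \(e[r]\) solve the linear problem with this residual:
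\[
-\Delta e=r,\quad e|_{\partial\Omega}=0\quad(b=I);\qquad\qquad \Delta e=0,\quad e|_{\partial\Omega}=r\quad(b=B).
\]

\begin{proposition}\label{prop:lower}
If \(r\ge r'\ge0\) and \(r'\) is supported in a subset of \(D'_b\) of diameter at most \(\rho\le1/32\), then
\[
\|e[r]\|_{L^2(\Omega)}\ge c\,\kappa_b(\rho)^{1/2}\int r'\,d\nu_b .
\]
\end{proposition}

\begin{proof}
Let \(y\in D'_b\), and let \(x\in\Omega\) satisfy \(|x-y|\le1/8\). If \(b=I\), the Green function of \(\Omega\) dominates that of the ball \(B(y,1/4)\), and is therefore at least \(c|x-y|^{2-d}\). If \(b=B\), the Poisson kernel of \(\Omega\) at \(y\) dominates that of the half-ball of radius \(1/4\) centered at \(y\). The latter equals \(c_dx_d(|x-y|^{-d}-4^d)\), which is at least \(cx_d|x-y|^{-d}\).

Fix \(y_0\) in the support of \(r'\). Consider the points \(x\) with \(\rho\le|x-y_0|\le1/16\), and for \(b=B\) require also \(x_d\ge|x-y_0|/2\). For \(y\) in the support we have \(|x-y|\le2|x-y_0|\). Hence \(e[r](x)\) is at least \(c\int r'\,d\nu_b\) times \(|x-y_0|^{2-d}\) for \(b=I\), or times \(|x-y_0|^{1-d}\) for \(b=B\). Squaring and integrating in polar coordinates produces the factor \(\int_\rho^{1/16}t^{3-d}dt\) or \(\int_\rho^{1/16}t^{1-d}dt\), respectively. In each case it is at least \(c\kappa_b(\rho)\).
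\end{proof}

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}\label{thm:minimax}
Suppose that \(N_b\ge2\) and \(n_\omega\log N_b\le N_b\) for both blocks, and put
\[
\mathfrak r:=\sum_bN_b^{-s/d_b}\,\Lambda_b\Bigl(\frac{n_\omega\log N_b}{N_b}\Bigr).
\]
\begin{enumerate}
\item[(i)] For stratified points and every problem in \(\mathfrak P\), any measurable minimizer \(\widetilde\omega\) of \(\Phi\) satisfies
\[
\Ex\|u_{\widetilde\omega}-u\|_{L^2}\le C_S\sqrt{(1+\eta)R_\star}+C\mathfrak r .
\]
\item[(ii)] For every design and every selection rule, some problem in \(\mathfrak P\) has \(R_\star=0\) and
\(\Ex\|u_{\widetilde\omega}-u\|_{L^2}\ge c\,\mathfrak r\).
\item[(iii)] For i.i.d.\ uniform points, (i) holds with \((\log N_b/N_b)^{s/d_b}\) in place of \(N_b^{-s/d_b}\). Conversely, if \(N_I,N_B\ge N_0(d,s)\), then for every selection rule some problem in \(\mathfrak P\) has \(R_\star=0\) and
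\[
\Ex\|u_{\widetilde\omega}-u\|_{L^2}\ge c\sum_b\Bigl(\frac{\log N_b}{N_b}\Bigr)^{s/d_b}\Lambda_b\Bigl(\frac{\log N_b}{N_b}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Put \(\lambda=1+\log(1/\zeta)\). In Corollary~\ref{cor:rate} we have \(H_b\le C\lambda n_\omega\log N_b\). By Theorem~\ref{thm:cert}, the variable
\[
\|u_{\widetilde\omega}-u\|_{L^2}-C_S\sqrt{2(1+\eta)\Phi_\star}
\]
therefore exceeds \(C\lambda\mathfrak r\) with probability at most \(\zeta\), for every \(\zeta\in(0,1)\). Integrating this tail and using \(\Ex\sqrt{2\Phi_\star}\le\sqrt{R_\star}\) proves (i). For i.i.d.\ points the same argument applies to the modified rate, with \(\lambda^{1+s}\) in place of \(\lambda\).

\emph{Construction of problems.} It suffices to prove each lower bound for one block at a time. Fix \(b\), and write \(N=N_b\) and \(D'=D'_b\).

Any smooth family \(r(\omega)\) of functions supported in \(D'\) is the residual of a bilevel solver. To see this, take \(F=0\), \(u=-x_1^2/2\), \(f=1\), \(g=u|_{\partial\Omega}\), and the single trial function \(\psi_1(\cdot;\omega)=u+e[r(\omega)]\). Use no regularization, and place the training points outside \(D'\). Then \(\mathcal E\) is a positive multiple of \((\beta-1)^2\), so \(\beta^\star=1\) and \(u_\omega-u=e[r(\omega)]\). The residual is \(r(\omega)\) in block \(b\) and zero in the other block.

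Divide \(D'\) into equal cubes of side \(h\), called cells. A cell is \emph{empty} if its interior contains no validation point of block \(b\). For a cell \(Q\), let \(\varphi_Q\) be a rescaled copy of a fixed smooth bump, supported in the interior of \(Q\), with \(0\le\varphi_Q\le1\) and \(\int\varphi_Q\,d\nu_b\ge c\,\nu_b(Q)\). Put \(a=c_0h^s\), where \(c_0\le1/8\) is so small that
\[
\Bigl\|a\sum_Qt_Q\varphi_Q\Bigr\|_{C^s}\le1\qquad\text{whenever all }t_Q\in[0,1].
\]
By a volume comparison, \(\W\) contains at least \((4a)^{-n_\omega}\) points \(\omega_i\) at mutual distances at least \(4a\). Choose smooth functions \(\chi_i:\R^{n_\omega}\to[0,1]\), supported in the disjoint open balls \(B(\omega_i,2a)\), with \(\chi_i(\omega_i)=1\) and \(\|\nabla\chi_i\|\le1/a\).

Both families below have the form \(a\sum_Qt_Q(\omega)\varphi_Q\), where each \(t_Q\) is a sum of distinct \(\chi_i\) or one minus such a sum. They are therefore \(1\)-Lipschitz in \(\omega\) and belong to \(\mathfrak P\).

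\emph{Proof of (ii).} Set
\[
j=\max\Bigl\{1,\bigl\lfloor(\min\{1,s/d_b\}\,n_\omega\log N)^{1/d_b}\bigr\rfloor\Bigr\},\qquad
k=j^{d_b},\qquad l=\lceil32dN^{1/d_b}/j\rceil .
\]
Then \(k\asymp n_\omega\log N\) and \(k\le N\). Divide \(D'\) into \(l^{d_b}\) equal cubes, called patches, and divide each patch into \(k\) cells. There are at least \(2N\) cells, and \(cN^{-1/d_b}\le h\le N^{-1/d_b}\). Each patch has diameter \(\rho\le1/32\), with \(\rho\asymp(k/N)^{1/d_b}\).

The interior of some patch contains on average at most \(N/l^{d_b}\le k/2\) validation points. Let \(Q_1,\dots,Q_k\) be its cells. The expected number of empty cells among them is at least \(k/2\).

Since \((4a)^{-n_\omega}\ge2N^{n_\omega s/d_b}\ge2^k\), we may label \(2^k\) of the separated points by \(\sigma\in\{0,1\}^k\). Put \(\pi(\omega)=\sum_\sigma\chi_\sigma(\omega)\,\sigma\in[0,1]^k\). For \(\sigma^*\in\{0,1\}^k\), define
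\[
r(\omega)=a\sum_{i=1}^k|\pi_i(\omega)-\sigma_i^*|\,\varphi_{Q_i}.
\]
Each coefficient is \(\pi_i\) or \(1-\pi_i\), and is thus smooth. Also \(r(\omega_{\sigma^*})=0\), so \(R_\star=0\).

Draw \(\sigma^*\) uniformly and independently of the design. If \(Q_i\) is empty, the input of the rule does not depend on \(\sigma_i^*\). The conditional mean of \(|\pi_i(\widetilde\omega)-\sigma_i^*|\) is then \(1/2\). It follows that \(\Ex\int r(\widetilde\omega)\,d\nu_b\ge cak/N\), and Proposition~\ref{prop:lower} gives
\[
\Ex\|u_{\widetilde\omega}-u\|_{L^2}\ge ca\,\frac kN\,\kappa_b(\rho)^{1/2}
\ge cN^{-s/d_b}\Lambda_b\Bigl(\frac{n_\omega\log N}{N}\Bigr).
\]
The same inequality holds for at least one fixed \(\sigma^*\).

\emph{Lower bound in (iii).} Let \(\gamma=\min\{1/2,s/(2d_b)\}\). Take the coarsest partition whose cells have measure \(v\le\gamma\log N/(2N)\), so that \(v\asymp\log N/N\). Each cell is empty with probability \((1-v)^N\ge N^{-\gamma}\), and the expected number of empty cells tends to infinity. The emptiness indicators are negatively correlated, because \((1-2v)^N\le(1-v)^{2N}\). By Chebyshev's inequality, for large \(N\) the fraction of empty cells is at least \(N^{-\gamma}/2\) with probability at least \(1/2\).

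For large \(N\) there are at least \(k=\lceil N^\gamma\rceil+1\) separated points \(\omega_i\). Draw an index \(i^*\in\{1,\dots,k\}\) and cells \(Q_1,\dots,Q_k\), all uniformly and independently. Fix a cell \(Q_0\), and define
\[
r(\omega)=a\sum_{i\le k,\ i\ne i^*}\chi_i(\omega)\varphi_{Q_i}+a\Bigl(1-\sum_{i=1}^k\chi_i(\omega)\Bigr)\varphi_{Q_0}.
\]
Then \(r(\omega_{i^*})=0\). At any \(\omega\), at most two terms are nonzero, and their weights sum to \(a(1-\chi_{i^*}(\omega))\). Applying Proposition~\ref{prop:lower} to the larger term gives
\[
\|u_\omega-u\|_{L^2}\ge c\,(1-\chi_{i^*}(\omega))\,a\,\Lambda_b(v).
\]

Let \(Z=\{i^*\}\cup\{1\le i\le k:Q_i\text{ is empty}\}\). The input of the rule is determined by the validation points, the set \(Z\), and the cells \(Q_i\) with \(i\notin Z\). Given this information, \(i^*\) is uniform on \(Z\) by symmetry. Since \(\sum_i\chi_i\le1\), the conditional mean of \(\chi_{i^*}(\widetilde\omega)\) is at most \(1/|Z|\). Moreover,
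\[
\mathbb P(|Z|\ge2)\ge\tfrac12\bigl(1-(1-N^{-\gamma}/2)^{k-1}\bigr)\ge\tfrac12\bigl(1-\exp(-\tfrac12)\bigr).
\]
The mean error is therefore at least \(ca\Lambda_b(v)\), where \(a\asymp(\log N/N)^{s/d_b}\). Fixing a suitable realization of \(i^*,Q_1,\dots,Q_k\) completes the proof.
\end{proof}

\begin{remark}
Parts (i) and (ii) match for every \(n_\omega\) in the stated range, and the two bounds in (iii) match when \(n_\omega\) is bounded. The lower bounds concern rules that see the problem through its validation residuals. They show that the optimizer-independent bound~\eqref{eq:terminal} is sharp. The examples need not satisfy a PL inequality, so they do not exclude better estimates that depend on the size of \(\mu_\Phi\).
\end{remark}

\section{Conclusions and Perspectives}\label{sec:conc}

The error caused by a finite validation set is governed by three quantities. Entropy determines the measure of the set on which a residual can escape detection. Spatial regularity determines its height on that set. The PDE determines its effect on the solution. Estimating the three separately improves the end-to-end bound of~\cite{SZZZ} for the same algorithm. For monotone semilinear elliptic equations on the cube, it gives the exact minimax sampling term, which the unweighted validation loss attains with stratified points.

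Several questions remain open.
\begin{itemize}
\item The optimization errors in~\eqref{eq:main} still depend on the conditioning of the lower level, as they do in~\cite{SZZZ}.
\item The lower bounds treat nonadaptive designs. Adaptive placement might detect the clustered residuals used in the proof of Theorem~\ref{thm:minimax}(ii).
\item The benchmark \(R_\star\) is a residual norm. Competing with the best solution error along the branch would presumably require a different validation objective.
\end{itemize}

\end{document}
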